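\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\title{The Rate--Load Ratio Trade-off of Heterogeneous Attribute-Based Private Access Control, up to a Vanishing Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), a user has $D$ sensitive attributes with $K\geq2$ values each. It retrieves its record from $D$ dedicated servers, each of which learns one of these attributes, and a central server, which learns none. Meel and Ulukus gave two schemes and left open the optimal trade-off between the rate and the ratio of the server loads. We determine this trade-off up to a gap that vanishes as $D$ grows, uniformly in $K$. We use their model, in which non-colluding servers read only accessible records and the user follows the protocol. Let $x$ and $y$ be the central and the total dedicated download per record symbol. For $D\geq16$, every scheme, linear or not, satisfies $y\geq1$ and $y+2x\geq2K-1$. These two inequalities give the optimal total download to within $2/D$ at every load ratio. For $4\leq D\leq15$, a slightly weaker bound gives it to within $3/D$. The same method shows that the minimum total download is $K+1/D+O(D^{-2}\log D)$. For every $D\geq3$, it also gives the exact download region in two limits: when the number of records per attribute vector grows, and, to leading order, when the alphabets grow in fixed proportions and the loads are arbitrary.
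\end{abstract}

\section{Introduction}
Attribute-based encryption \cite{SW} ties access to data to a user's attributes, and its multi-authority form \cite{Chase} divides the verification of those attributes among several parties. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{JMM} introduced an information-theoretic counterpart, distributed attribute-based private access control (DAPAC). There is one record for each attribute vector. Each server verifies one attribute, answers from the records that match it, and must learn nothing about the other attributes. With $K$ values per attribute, their scheme has rate $\frac1{2K}$.

Meel and Ulukus \cite{MU} added a central server, which verifies only non-sensitive attributes. In the resulting HetDAPAC system the rate $\frac1{K+1}$ is achievable, but most of the traffic comes from the central server. They measured this imbalance by the \emph{load ratio}, gave a second, more balanced scheme, and asked for the largest rate at each load ratio. Neither \cite{JMM} nor \cite{MU} proves a converse, and we know of none in later work.

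The closest converse results concern private information retrieval (PIR) \cite{CGKS,SJ} and symmetric PIR \cite{SJs}. Banawan and Ulukus \cite{BU} studied prescribed traffic ratios for fully replicated servers. Bounds for graph-based storage appear in \cite{JJ,MUgraph}. The recent local PIR model \cite{MNU,NMU} hides the desired index only from the servers that store it, which resembles the privacy constraint here. However, its capacity results concern graphs such as paths, cycles and stars. In HetDAPAC every subset of the dedicated servers shares some record with the central server, and a converse must show that the heavily replicated records cannot be used to save download.

\textbf{Our contributions:} For $D\geq4$ sensitive attributes, we answer the question of \cite{MU} up to an additive $O(1/D)$ in the download per record symbol. Up to this error, one symbol from the central server replaces two symbols from the dedicated servers, until the dedicated download has fallen to one record length. We also identify the $1/D$ term of the minimum total download for large $D$. For $D\geq3$, the gap disappears when the user privately selects one of $M$ records carrying its attribute vector and $M\to\infty$. Finally, for large alphabets in fixed proportions, we characterize all load vectors to leading order.

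The main work is the converse. It starts from the chain-rule treatment of interference that is standard in PIR \cite{SJ,JJ}, written in terms of submodular functions as in index coding \cite{BKL}. The new step is to add attribute values one at a time and to apply two inequalities for each value. One uses a full box of records, and the other a thin ``staircase'' inside it. Each contains terms that we cannot evaluate, but these terms cancel in the sum, and the remainder telescopes.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Sections~\ref{sec:ach}--\ref{sec:large} contain the proofs, and Section~\ref{sec:conc} states what remains open.

\section{Background and System Model}\label{sec:model}
\subsection{HetDAPAC System}
We use the $(N,D,K)$ system of \cite{MU}. Its $N-D$ non-sensitive attributes are known to all servers, so we fix them and omit them from the notation. Write $[K]=\{1,\ldots,K\}$. The records $W_u$, $u\in[K]^D$, are independent and uniform on $\F_q^L$. The servers share randomness $S$, which is independent of the records and unknown to the user. Entropies are in $q$-ary units.

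The user has attribute vector $v\in[K]^D$. Dedicated server $n\in[D]$ learns $v_n$ and can read the records $W_u$ with $u_n=v_n$. The central server, which we number $0$, can read all $K^D$ records. The user sends a query $Q_n$ to server $n$. The answer $A_n$ is a function of $Q_n$, $S$, the readable records and, for $n\geq1$, the value $v_n$. Let $A=(A_0,\ldots,A_D)$. Let $Q$ consist of all queries and the user's private coins; it is independent of $(W,S)$. A scheme is feasible if the following hold for every $v$.
\begin{itemize}
\item \emph{Correctness:} $H(W_v|A,Q)=0$.
\item \emph{Attribute privacy:} the law of $Q_0$ does not depend on $v$, and for $n\in[D]$ the law of $Q_n$ depends only on $v_n$.
\item \emph{Database secrecy:} $I((W_u)_{u\neq v};A,Q)=0$.
\end{itemize}
As in \cite{MU}, secrecy is required against a user who follows the protocol.

\subsection{Download Costs and Load Ratio}
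Let $d_n$ be the mean length of $A_n$ divided by $L$, with $v$ uniform. The length may depend on the query. Put
\begin{align}
x=d_0,\qquad y=d_1+\cdots+d_D.
\end{align}
The rate is $1/(x+y)$. When $d_1=\cdots=d_D$, the load ratio is $\ell=y/(Dx)$. We call $(x,y)$ achievable if it is a limit of the costs of feasible schemes with equal dedicated loads. Answers may be padded and schemes may be time-shared, so the achievable set is convex and closed upwards. Let $C(\ell)$ be the largest achievable rate with load ratio $\ell$, where $\ell=\infty$ means $x=0$. The capacity $C$ is the largest achievable rate overall.

In these terms, the two schemes of \cite{MU} and the scheme of \cite{JMM} achieve, respectively,
\begin{align}\label{eq:known}
(x,y)=(K,1),\qquad \Big(\frac{2K}{D+1},\frac{2K(D-1)}{D+1}\Big),\qquad (0,2K).
\end{align}

\section{Results}\label{sec:results}
Throughout, $K\geq2$ and $\sigma=D(K-1)+1$. Let $\epsilon_D=1/D$ for $4\leq D\leq15$, and $\epsilon_D=0$ for $D\geq16$.

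\begin{theorem}\label{thm:main}
For $D\geq4$, every feasible HetDAPAC scheme satisfies
\begin{align}\label{eq:outer}
y\geq1,\qquad y+2x\geq2K-1-\epsilon_D.
\end{align}
For $D\geq3$, every pair $(x,y)$ with $x\geq0$ and
\begin{align}\label{eq:inner}
y\geq1,\qquad y+\Big(2-\frac2\sigma\Big)x\geq2K-1
\end{align}
is achievable.
\end{theorem}

\begin{corollary}\label{cor:curve}
Let $D\geq4$. For $0<\ell\leq1/\sigma$, we have $C(\ell)=\frac{D\ell}{D\ell+1}$. For $1/\sigma\leq\ell\leq\infty$,
\begin{align}\label{eq:curve}
(2K-1-\epsilon_D)\frac{D\ell+1}{D\ell+2}\leq\frac1{C(\ell)}\leq(2K-1)\frac{D\ell+1}{D\ell+2-2/\sigma},
\end{align}
and the two bounds differ by at most $\epsilon_D+\min\{2/D,\,6/(D^2\ell)\}$.
\end{corollary}

\begin{remark}
The first scheme of \cite{MU} is optimal at its own load ratio $1/(KD)$, although it does not achieve the capacity. The other two points in \eqref{eq:known} lie on $y+2x=2K$ and are strictly suboptimal. For example, take $K=3$, $D=16$ and $\ell=15/16$. The second scheme of \cite{MU} downloads about $5.65$ symbols per record symbol, while \eqref{eq:curve} places the optimum between $4.70$ and $4.73$. At $\ell=\infty$, where the central server is silent, the bounds coincide for $D\geq16$.
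\end{remark}

At the best load ratio, we can also resolve the term of order $1/D$.

\begin{theorem}\label{thm:cap}
For $D\geq16$,
\begin{align}
K+\frac1D-\frac{6\log_2D+10}{D^2}\leq\frac1C\leq K+\frac1D.
\end{align}
\end{theorem}

Now suppose that each attribute vector $u$ labels $M$ independent records $W_{u,1},\ldots,W_{u,M}$. The user wants $W_{v,\theta}$, must learn nothing about any other record, and hides $\theta$ from every server. The model above is the case $M=1$. The next theorem gives the exact region as $M\to\infty$.

\begin{theorem}\label{thm:many}
Let $D\geq3$ and $\tau=2-\frac{D-2}{(D-1)\sigma}$. With $M$ records per attribute vector, every pair with $x\geq0$ and
\begin{align}\label{eq:many}
y\geq1,\qquad y+\tau x\geq2K-1+\frac1{D-1}
\end{align}
is achievable. Conversely, every feasible scheme satisfies $y\geq1$ and
\begin{align}
\Big(1+\frac{2K}{DM}\Big)y+\tau x\geq2K-1+\frac1{D-1}.
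\end{align}
\end{theorem}

Finally, we return to $M=1$ and drop the symmetry assumptions. Fix positive integers $\kappa_1,\ldots,\kappa_D$, let attribute $m$ have $\kappa_mK$ values, and put $\kappa_0=0$. Call $(z_0,\ldots,z_D)\in\mathbb{R}_{\geq0}^{D+1}$ \emph{asymptotically achievable} if there are feasible schemes with $\limsup_{K\to\infty}d_n/K\leq z_n$ for all $n$.

\begin{theorem}\label{thm:large}
For fixed $D\geq3$, a vector $z$ is asymptotically achievable if and only if there are weights $w_{nm}\geq0$ on the unordered pairs of distinct servers, with sum $1$, such that
\begin{align}\label{eq:large}
z_n\geq\sum_{m\neq n}\kappa_mw_{nm},\qquad n=0,\ldots,D.
\end{align}
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:large}, $w_{nm}$ is the fraction of the record retrieved from servers $n$ and $m$ alone. Thus, to leading order in $K$, combining the answers of three or more servers gains nothing over time-sharing among pairs.
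\end{remark}

\section{Proof of Theorem \ref{thm:main}: Achievability}\label{sec:ach}
The region \eqref{eq:inner} has corners $(\sigma/D,1)$ and $(0,2K-1)$, so two schemes suffice. As in \cite{JMM,MU}, a server splits a random linear combination according to another server's attribute, and pads the pieces with common randomness. We save download by splitting the \emph{same} combination in several ways, so that the pieces are linearly dependent. In both schemes $L=D$ and the coefficients are row vectors.

\subsection{Star Scheme}
The user draws independent uniform vectors $g_u\in\F_q^D$ and sends them to server $0$. To server $n\in[D]$ it sends those with $u_n=v_n$, after adding the unit vector $e_n$ to $g_v$. This is the query pattern of \cite{CGKS,SJs}.

The servers share keys $s(n,k)$, $n\in[D]$, $k\in[K]$, which are uniform subject to $\sum_ks(n,k)$ being the same for all $n$. Server $0$ computes
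\begin{align}
a(n,k)=\sum_{u:\,u_n=k}g_uW_u+s(n,k).
\end{align}
The sums $\sum_ka(n,k)$ are also the same for all $n$. Hence the array $a$ lies in a space of dimension $DK-(D-1)=\sigma$, and server $0$ conveys it with $\sigma$ symbols. Server $n$ returns its own linear combination plus $s(n,v_n)$, which equals $a(n,v_n)+e_nW_v$.

Subtraction gives all $D$ symbols of $W_v$. Each query is uniform, so attribute privacy holds. The array $a$ is uniform on its space and independent of $(Q,W)$, and the other answers are functions of $a$ and $W_v$. This proves secrecy. The cost is $(\sigma/D,1)$.

\subsection{Cycle Scheme}
Server $0$ is silent, and server indices are taken modulo $D$. Fix $\omega\in\F_q\setminus\{0,1\}$; if $q=2$, group the symbols in pairs and work in $\F_4$. Put $\omega_n=1$ for $n<D$, and $\omega_D=\omega$.

\paragraph{Query construction} Server $n$ receives a vector $g_{n,u}$ for each $u$ with $u_n=v_n$. For each $u\neq v$, the user picks an index $j$ with $u_j\neq v_j$ and an independent uniform nonzero vector $g_u$. It sets $g_{n,u}=\omega g_u$ for $n<j$ and $g_{n,u}=g_u$ for $n>j$. Then
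\begin{align}\label{eq:align}
g_{n+1,u}=\omega_ng_{n,u}\qquad\text{if }u\neq v,\ u_n=v_n,\ u_{n+1}=v_{n+1}.
\end{align}
The vectors $g_{1,v},\ldots,g_{D,v}$ are the rows of an independent uniform invertible matrix. Each server sees independent uniform nonzero vectors, so attribute privacy holds.

\paragraph{Answer generation} The keys are $K\times K$ matrices $s_1,\ldots,s_D$. They are uniform subject to the following constraints: for all $n$ and $k$, the $k$th row sum of $s_{n+1}$ is $\omega_n$ times the $k$th column sum of $s_n$. For $k\in[K]$, server $n$ computes
\begin{align}
a_n^+(k)&=\sum_{u:\,u_n=v_n,\,u_{n+1}=k}g_{n,u}W_u+s_n(v_n,k),\\
a_n^-(k)&=\sum_{u:\,u_{n-1}=k,\,u_n=v_n}g_{n,u}W_u+\omega_{n-1}s_{n-1}(k,v_n).
\end{align}
Since $\sum_ka_n^+(k)=\sum_ka_n^-(k)$, it sends only $2K-1$ symbols. The cost is $(0,2K-1)$.

\paragraph{Correctness} By \eqref{eq:align},
\begin{align}\label{eq:decode}
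(\Lambda a)_n:=a_{n+1}^-(v_n)-\omega_na_n^+(v_{n+1})=(g_{n+1,v}-\omega_ng_{n,v})W_v.
\end{align}
These $D$ symbols determine $W_v$. Indeed, if they all vanish, the symbols $t_n=g_{n,v}W_v$ satisfy $t_1=\cdots=t_D$ and $t_1=\omega t_D$, so $W_v=0$. This is the familiar independence of an unbalanced cycle in a gain graph \cite{Zas}.

\paragraph{Database secrecy} Regard $\Lambda$ as a linear map on the tuples $(a_n^\pm)$ that satisfy the equal-sum constraints. The contribution of the keys lies in $\ker\Lambda$. We show that every $\zeta\in\ker\Lambda$ occurs.

Choose vectors $\mu_n\in\F_q^K$ whose entries sum to zero, with $\mu_n(v_n)=\sum_k\zeta_n^+(k)$. Let row $v_n$ of $s_n$ be $\zeta_n^+$, and let column $v_{n+1}$ be $\omega_n^{-1}\zeta_{n+1}^-$. They agree at their crossing because $\Lambda\zeta=0$. Fill the remaining $(K-1)\times(K-1)$ block so that $s_n$ has row sums $\mu_n$ and column sums $\omega_n^{-1}\mu_{n+1}$. This is possible because both lists have total zero, and the prescribed row and column already have the right sums. These matrices satisfy the key constraints and contribute $\zeta$.

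By linearity, the key contribution is uniform on $\ker\Lambda$. Given $(Q,W)$, the answers are therefore uniform on the solutions of \eqref{eq:decode}. This law depends on the records only through $W_v$, which proves secrecy.

\section{Proof of Theorem \ref{thm:main}: Converse}\label{sec:conv}
We first prove $y\geq1$. Secrecy for a user $v'\neq v$ makes $(Q_0,A_0)$ independent of $W_v$. By privacy, the same is true for user $v$. Since $Q$ is independent of $(W,S)$, this gives $I(W_v;A_0|Q)=0$. Thus
\[
L=I(W_v;A|Q)\leq\sum_{n=1}^DH(A_n|Q_n),
\]
and averaging over $v$ gives $y\geq1$. The remaining converse arguments do not use secrecy.

\subsection{An Interference Inequality}
Fix $v$. For a set $X$ of record indices, define
\begin{align}
F_n(X)=\frac1LH(A_n|Q_n,S,W_{X^c}).
\end{align}
This function is nondecreasing, vanishes at $\emptyset$, and ignores records that server $n$ cannot read. It is submodular, because
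\[
LF_n(X)=L|X|-H(W|A_n,Q_n,S)+H(W_{X^c}|A_n,Q_n,S).
\]
By privacy, $F_0$ does not depend on $v$, and $F_n$ depends on $v$ only through $v_n$.

\begin{lemma}\label{lem:chain}
Let $v\in X$. Partition $X\setminus\{v\}$ into possibly empty blocks $Y_1,\ldots,Y_t$, and assign a server $n_j$ to block $Y_j$. With $Y_{\leq j}=Y_1\cup\cdots\cup Y_j$,
\begin{align}
1\leq\sum_{n=0}^DF_n(X)-\sum_{j=1}^t\big(F_{n_j}(Y_{\leq j})-F_{n_j}(Y_{\leq j-1})\big).
\end{align}
\end{lemma}
\begin{proof}
Let $G(Y)=H(A|Q,S,W_{Y^c})/L$. Then $G(\emptyset)=0$ and $G(X)\leq\sum_nF_n(X)$. For disjoint $Y$ and $Y'$,
\[
G(Y\cup Y')-G(Y)=\frac1LI(A;W_{Y'}|Q,S,W_{(Y\cup Y')^c}).
\]
If $Y'=\{v\}$, this equals $1$ by correctness. In general, replacing $A$ by $A_n$ shows that it is at least $F_n(Y\cup Y')-F_n(Y)$. Here conditioning on $Q$ is equivalent to conditioning on $Q_n$, since $Q$ is independent of $(W,S)$. Now build $X$ by adding $Y_1,\ldots,Y_t$ and then $v$.
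\end{proof}

We average Lemma~\ref{lem:chain} over all relabelings of $(v,X,Y_j,n_j)$. A relabeling permutes the values of each attribute, and permutes the attributes together with their servers. The term $F_0(X)$ becomes $f_0(X)$. For $n\geq1$, the term $F_n(X)$ becomes $f(X^{(n)})$, where the \emph{slice} $X^{(n)}\subseteq[K]^{D-1}$ is $\{u\in X:u_n=v_n\}$ with coordinate $n$ deleted. By privacy, the function $f$ is the same for all $n$ and $v$.

Both $f_0$ and $f$ are nondecreasing, submodular, and invariant under permutations of the coordinates and of the values in each coordinate. Moreover, $f_0\leq x$ and $f\leq y/D$. Submodularity gives the following \emph{deletion rule}. Suppose a set consists of $t$ disjoint parts that its symmetries permute transitively, and deleting one part lowers the function by $\eta$. Then deleting $j$ parts lowers it by at least $j\eta$. In particular, $\eta$ is at most $1/t$ times the value of the whole set.

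Our main choice of blocks is the following. Let $X_n$ consist of the $u\in X\setminus\{v\}$ whose last agreement with $v$ is in coordinate $n$, and let $X_0$ consist of those with no agreement. Take the blocks in the order $X_0,\ldots,X_D$, and assign $X_n$ to server $n$. That server cannot read any earlier block. The averaged lemma therefore becomes
\begin{align}\label{eq:loss}
1\leq\sum_{n=0}^D\lambda_n,\qquad
\lambda_0=f_0(X)-f_0(X_0),\qquad
\lambda_n=f(X^{(n)})-f(X_n^{(n)})\quad(n\geq1).
\end{align}

\subsection{Boxes and Staircases}
For $i\in[K]$, put $h_i=f_0([i]^D)$ and $\phi_i=f([i]^{D-1})$. Let $\eta_i$ be the decrease in $f$ when one point is deleted from $[i]^{D-1}$, so that $\eta_1=\phi_1$. For $2\leq i\leq K$, put
\begin{align}
c_{i,m}=f([i]^m\times[i-1]^{D-1-m}),\qquad
E_i=\sum_{m=0}^{D-1}(c_{i,m}-\phi_{i-1}).
\end{align}
Note that $c_{i,0}=\phi_{i-1}$ and $c_{i,D-1}=\phi_i$. Define the \emph{staircase} $Z_i$ and its central increment $b_i$ by
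\begin{align}\label{eq:Z}
Z_i=\bigcup_{j=0}^D\{2,\ldots,i\}^j\times[i-1]^{D-j},\qquad
b_i=f_0(Z_i)-h_{i-1}\leq h_i-h_{i-1}.
\end{align}
Thus $Z_i$ consists of the words in $[i]^D$ in which no $1$ occurs before an $i$.

\begin{lemma}\label{lem:pair}
For $D\geq4$ and $2\leq i\leq K$,
\begin{align}
1&\leq h_1+D\phi_1,\label{eq:point}\\
1&\leq h_i-h_{i-1}+D(\phi_i-\phi_{i-1})-E_i+\eta_i,\label{eq:box}\\
1&\leq b_i+E_i+\eta_{i-1}-2\eta_i.\label{eq:stair}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:point}, use \eqref{eq:loss} with $X=\{v\}$. For the other two inequalities, let $v=(i,\ldots,i)$.

Take $X=[i]^D$. Then $\lambda_0=h_i-h_{i-1}$ and $\lambda_D=\eta_i$. For $1\leq n<D$, we have $X_n=[i]^{n-1}\times\{i\}\times[i-1]^{D-n}$, so $\lambda_n=\phi_i-c_{i,n-1}$. Summing gives \eqref{eq:box}.

Take $X=Z_i$. Then $\lambda_0=b_i$. The last slice is $\{2,\ldots,i\}^{D-1}$, so $\lambda_D=\eta_{i-1}$. For $1\leq n<D$,
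\[
X_n^{(n)}=\{2,\ldots,i\}^{n-1}\times[i-1]^{D-n},\qquad
X^{(n)}\subseteq\{2,\ldots,i\}^{n-1}\times[i]^{D-n}.
\]
Hence $\lambda_n\leq c_{i,D-n}-\phi_{i-1}$. For $n=1$, the slice omits the $i^{D-3}\geq2$ words with $(u_2,u_3)=(1,i)$. By the deletion rule, the bound on $\lambda_1$ improves by $2\eta_i$. Summing gives \eqref{eq:stair}.
\end{proof}

When we add \eqref{eq:box} and \eqref{eq:stair}, the term $E_i$ cancels. Summing over $i=2,\ldots,K$ gives
\begin{align}\label{eq:tele}
2(K-1)\leq2(h_K-h_1)+D(\phi_K-\phi_1)+\eta_1-\eta_K.
\end{align}
Add $1-1/D$ times \eqref{eq:point}, and use $\eta_1=\phi_1$, $h_K\leq x$ and $D\phi_K\leq y$. The result is $y+2x\geq2K-1-1/D$ for all $D\geq4$.

\begin{example}
For the cycle scheme, $h_i=0$, $\phi_i=(2i-1)/D$ and $E_i=1$, while $\eta_i=0$ for $i\geq2$. All inequalities in Lemma~\ref{lem:pair} are tight except \eqref{eq:stair} at $i=2$, whose slack is $\eta_1=1/D$.
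\end{example}

\subsection{Removing the $1/D$ Term}
\begin{lemma}\label{lem:sharp}
For $D\geq16$, we have $1\leq h_2-h_1+E_2-2\eta_2$.
\end{lemma}
\begin{proof}
Identify a word in $[2]^D$ with the set of coordinates where it equals $2$, so that $v=[D]$. Write $c_m=c_{2,m}$, the value of $f$ on an $m$-dimensional face of the binary cube. Add the four corners of a square one at a time, going around it. The successive increments of $f$ are $c_0,\alpha,\beta,\delta$, where
\[
\alpha=c_1-c_0,\qquad \alpha+\beta+\delta=c_2-c_0,\qquad \beta\leq\alpha,\qquad\delta\geq0.
\]
We apply \eqref{eq:loss} to two families. In both, $\lambda_0\leq h_2-h_1$. In both, the slice of server $1$ omits at least two points and $X_1$ is a single point, so $\lambda_1\leq c_{D-1}-c_0-2\eta_2$.

The first family consists of $\emptyset,[1],\ldots,[D-3]$ and all supersets of $[D-3]$. For $n\leq D-2$, every member containing $n$ contains $[n]$, and $X_n=\{[n]\}$. Thus $\lambda_n\leq c_{D-n}-c_0$. Also,
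\[
\lambda_{D-1}=c_2-c_1\leq c_1-c_0+\delta,\qquad\lambda_D=\delta.
\]
We bound $\lambda_2$ differently. The slice of server $2$ is the path $[2],[3],\ldots,[D]$ together with four more points of the top three-dimensional face. The first step of the path adds $\alpha$, and each later step adds at most $\beta$. The four other points can be added so that each completes a square. Hence $\lambda_2\leq\alpha+(D-3)\beta+4\delta$, and
\begin{align}\label{eq:famA}
\sum_{n=1}^D\lambda_n\leq E_2-2\eta_2-(c_{D-2}-c_0)+\alpha+(D-3)\beta+6\delta.
\end{align}

The second family consists of $\emptyset$ and the sets $[j]\setminus J$ with $3\leq j\leq D$ and $J\subseteq\{2,3\}$. Here $X_2$ is a point, $X_3$ is an edge, and $X_n$ is a square for $4\leq n<D$. Counting the free coordinates in each slice gives
\[
\lambda_2\leq c_{D-2}-c_0,\qquad\lambda_3\leq c_{D-2}-c_1,\qquad
\lambda_n\leq c_{D-n+2}-c_2\quad(4\leq n<D),
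\]
and $\lambda_D=\delta$. Therefore
\begin{align}\label{eq:famB}
\sum_{n=1}^D\lambda_n\leq E_2-2\eta_2+2(c_{D-2}-c_0)-2\alpha-(D-3)(\alpha+\beta+\delta)+\delta.
\end{align}

Give \eqref{eq:famA} weight $2$ and \eqref{eq:famB} weight $1$. By \eqref{eq:loss},
\[
3\leq3(h_2-h_1+E_2-2\eta_2)+(D-3)(\beta-\alpha)+(16-D)\delta.
\]
The last two terms are nonpositive.
\end{proof}

Using Lemma~\ref{lem:sharp} in place of \eqref{eq:stair} at $i=2$ removes $\eta_1$ from \eqref{eq:tele}. Adding \eqref{eq:point} with weight $1$ then gives $y+2x\geq2K-1$ for $D\geq16$. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:curve}}
Substitute $y=D\ell x$, so that the total download is $(D\ell+1)x$. If $\ell\leq1/\sigma$, the point with $y=1$ satisfies \eqref{eq:inner} and is optimal. Otherwise, the smallest $x$ allowed by \eqref{eq:inner} is
\[
x_*=\frac{2K-1}{D\ell+2-2/\sigma}\leq\min\Big\{\frac\sigma D,\frac{2K-1}{D\ell}\Big\},
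\]
while \eqref{eq:outer} requires $(D\ell+2)x\geq(D\ell+2)x_*-2x_*/\sigma-\epsilon_D$. This gives \eqref{eq:curve}, with a gap of at most $2x_*/\sigma+\epsilon_D$. The stated estimate follows from $(2K-1)/\sigma\leq3/D$. For $\ell=\infty$, set $x=0$ in Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:cap}: The Capacity}\label{sec:cap}
The star scheme gives the upper bound. For the lower bound, we may consider a scheme with $x+y\leq K+1/D$. Theorem~\ref{thm:main} then gives $y\leq1+2/D$. We keep the notation $c_m$ of Lemma~\ref{lem:sharp}, and put $r=\lceil2\log_2D\rceil\leq D-2$.

Since $\eta_i\leq\phi_i-\phi_{i-1}\leq E_i$, summing \eqref{eq:box} over $3\leq i\leq K$ gives
\[
K-2\leq x+y-h_2-D\phi_2.
\]
In particular, $h_2\leq3$. For $i=2$, the inequality $c_{D-1}-\eta_2\geq c_r$ gives $E_2-\eta_2\geq(D-r)(c_r-c_0)$. Adding \eqref{eq:box} at $i=2$ therefore yields
\[
K-1\leq x+y-h_1-Dc_r+r(c_r-c_0).
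\]
Next, apply the averaged Lemma~\ref{lem:chain} to an $r$-dimensional face of $[2]^D$ through $v$, with a single block assigned to server $0$. By the deletion rule, $1\leq Dc_r+2^{-r}h_2\leq Dc_r+3/D^2$. Hence
\begin{align}\label{eq:cap1}
x+y\geq K+h_1-r(c_r-c_0)-\frac3{D^2}.
\end{align}

It remains to bound $h_1$ from below. Apply the averaged lemma to $X=[2]^D$. For $n=1,\ldots,D$, let the $n$th block be the word that agrees with $v$ only in coordinate $n$, and assign it to server $n$. Assign the remaining words of $X\setminus\{v\}$ to server $0$, as a final block. Each of the first $D$ blocks contributes $c_0$, and the final block contributes at least $h_2-2^{-D}h_2-Dh_1$. Thus
\[
1\leq y-Dc_0+Dh_1+3\cdot2^{-D}.
\]
Adding \eqref{eq:point} gives $(D+1)h_1\geq2-y-3\cdot2^{-D}\geq1-3/D$. Inequality \eqref{eq:point} also gives $D(c_r-c_0)\leq y-1+h_1\leq h_1+2/D$. Substituting in \eqref{eq:cap1},
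\[
x+y\geq K+\frac{(1-r/D)(1-3/D)}{D+1}-\frac{2r+3}{D^2}\geq K+\frac1D-\frac{3r+7}{D^2}.
\]
Since $r\leq2\log_2D+1$, the theorem follows.

\section{Proof of Theorem \ref{thm:many}: Many Records}\label{sec:many}
\subsection{Achievability}
The corners of \eqref{eq:many} are $(\sigma/D,1)$ and $(0,2K-1+\frac1{D-1})$. The star scheme achieves the first, with one coefficient vector per record.

For the second, we cut the cycle scheme into a path. Take $L=D-1$ and $\omega=1$. The user draws an independent uniform vector for each record. It sends server $n$ the vectors of its readable records, after adding $e_n$ to that of $W_{v,\theta}$, where $e_D=0$. Each query is uniform. The keys and answers are formed as before, except that $a_1^-$ and $a_D^+$ are omitted. The differences \eqref{eq:decode} for $n<D$ equal $(e_{n+1}-e_n)W_{v,\theta}$ and determine the record.

Any tuple $\zeta$ in the kernel of these $D-1$ differences extends to one in $\ker\Lambda$: choose $\zeta_1^-$ and $\zeta_D^+$ with the required sums and with $\zeta_1^-(v_D)=\zeta_D^+(v_1)=0$. Our construction of keys with a prescribed contribution did not use $\omega\neq1$, so secrecy follows as before. The download is $(D-2)(2K-1)+2K=(D-1)(2K-1)+1$ symbols. Time-sharing over the $D$ rotations of the path equalizes the loads.

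\subsection{Converse}
The proof of $y\geq1$ is unchanged. In Section~\ref{sec:conv}, average also over permutations of $[M]$, and let each set $X$ stand for $X\times[M]$. Place the $M-1$ undesired records of $v$ in the last block. That block now contains the whole slice of server $D$ except the desired record. By submodularity and the deletion rule, $\lambda_D\leq\phi_1/M\leq\varepsilon$, where $\varepsilon=y/(DM)$. The three choices of $X$ in Lemma~\ref{lem:pair}, without the improvement to $\lambda_1$, now give for $D\geq3$
\begin{align*}
1&\leq h_1+(D-1)\phi_1+\varepsilon,\\
1&\leq h_i-h_{i-1}+D(\phi_i-\phi_{i-1})-E_i+\varepsilon,\\
1&\leq b_i+E_i+\varepsilon.
\end{align*}
Multiply the first by $D/(D-1)$, and add the other two for all $i$. With $B=\sum_{i=2}^Kb_i$,
\begin{align}\label{eq:many1}
2K-1+\frac1{D-1}\leq y+h_K+B+\frac{h_1}{D-1}+2K\varepsilon.
\end{align}

We now need a sharper bound on $B$. Put $h_i'=f_0([i-1]\times[i]^{D-1})$ and $\gamma_i=h_i-h_i'$, so that $h_1'=0$ and $\gamma_1=h_1$. Let $P_0,\ldots,P_D$ be the boxes whose union is $Z_i$ in \eqref{eq:Z}. Then $f_0(P_j)=h_{i-1}$ and $f_0(P_{j-1}\cap P_j)=h_{i-1}'$. By submodularity, adding one of these boxes to a set that contains an adjacent box increases $f_0$ by at most $\gamma_{i-1}$. Adding $P_1,\ldots,P_D$ successively to $P_0$ gives
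\[
b_i\leq D\gamma_{i-1}.
\]
Alternatively, add $P_0$ to $P_1\cup\cdots\cup P_D\subseteq\{2,\ldots,i\}\times[i]^{D-1}$. This gives $f_0(Z_i)\leq h_i'+\gamma_{i-1}$, that is,
\[
b_i\leq h_i'-h_{i-1}'.
\]

Let $\gamma=\gamma_k$ be the largest of $\gamma_1,\ldots,\gamma_{K-1}$. The first bound gives $B\leq(\sigma-1)\gamma$. Using the second for $i\leq k$, and $b_i\leq h_i-h_{i-1}$ for $i>k$, gives $B\leq h_K-\gamma$. Since $h_1\leq\gamma$,
\[
B+\frac{h_1}{D-1}\leq\min\{\sigma\gamma,h_K\}-\frac{D-2}{D-1}\gamma\leq(\tau-1)h_K.
\]
The last step holds because the middle expression is largest at $\gamma=h_K/\sigma$. Substituting in \eqref{eq:many1} and using $h_K\leq x$ proves the theorem.

\section{Proof of Theorem \ref{thm:large}: Unequal Alphabets and Loads}\label{sec:large}
\subsection{Achievability}
We use the two-server step of \cite{JMM,MU}, with $L=1$. Servers $n$ and $m$ receive the same uniform coefficients on their common records, except that the coefficients of $W_v$ differ by $1$. All other coefficients are independent and uniform. Each server splits its combination according to the other's attribute. The piece with $(u_n,u_m)=(j,k)$ is padded by an independent key $s(j,k)$. Here server $0$ is treated as having an attribute with a single value.

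Only the key $s(v_n,v_m)$ is used twice, so the user learns $W_v$ and nothing else. Server $n$ sends $\kappa_mK$ symbols if $m\geq1$, and one symbol if $m=0$. Time-sharing with rational weights tending to $w_{nm}$ gives \eqref{eq:large}.

\subsection{Converse}
Consider schemes that asymptotically achieve $z$, so that $d_n=O(K)$. All implied constants may depend on $D$, $\kappa$ and $z$. We average Lemma~\ref{lem:chain} over permutations of the attribute values only. For $k=(k_1,\ldots,k_D)$, let $\psi_n(k)\leq d_n$ be the averaged value of $F_n$ on a box with side lengths $k$ that contains $v$. For $n\geq1$, it does not depend on $k_n$. By the deletion rule, for $m\in[D]\setminus\{n\}$,
\begin{align}\label{eq:deriv}
0\leq\Delta_m\psi_n(k):=\psi_n(k)-\psi_n(k-e_m)\leq\frac{d_n}{k_m}.
\end{align}
Let $\prec$ be any order of the servers with $0$ first, and let $r$ be the last server. The argument for \eqref{eq:box}, with last agreement taken in this order, gives
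\begin{align}\label{eq:genbox}
1\leq\sum_{n=0}^D\Big(\psi_n(k)-\psi_n\Big(k-\sum_{m\succ n}e_m\Big)\Big)+\frac{d_r}{\prod_{m\in[D]\setminus\{r\}}k_m}.
\end{align}

We choose the box at random. Put $R=\lfloor K^{2/3}\rfloor$ and $k_m=\kappa_mt+j_m$. Here $t$ is uniform on $\{R+1,\ldots,K-R\}$, each $j_m$ is uniform on $[R]$, and all are independent. Then $R<k_m\leq\kappa_mK$. Since $D\geq3$, the last term of \eqref{eq:genbox} is $O(K/R^2)=o(1)$.

Let $a_{nm}=\mathbb{E}\,\Delta_m\psi_n(k)$. Shifting $k$ by a bounded vector changes its law by $O(1/R)$ in total variation. By \eqref{eq:deriv}, it changes this expectation by $O(K/R^2)=o(1)$. Breaking the differences in \eqref{eq:genbox} into unit steps therefore gives
\begin{align}\label{eq:order}
\sum_{n\prec m}a_{nm}\geq1-o(1).
\end{align}
In the same way, with $\kappa=(\kappa_1,\ldots,\kappa_D)$,
\begin{align}\label{eq:budget}
\sum_{m\in[D]\setminus\{n\}}\kappa_ma_{nm}
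=\mathbb{E}\big[\psi_n(k)-\psi_n(k-\kappa)\big]+o(1)
\leq\frac{d_n}{K-2R}+o(1)\leq z_n+o(1),
\end{align}
where the first inequality follows by telescoping in $t$.

Now take any positive numbers $p_0,\ldots,p_D$ with $\kappa_mp_n+\kappa_np_m\geq1$ for all $n\neq m$. Order the dedicated servers by increasing values of independent exponential variables with rates $p_n/\kappa_n$; this is the Plackett--Luce order \cite{Pla}. For every $m\in[D]$ and $n\neq m$, including $n=0$,
\[
\Pr(n\prec m)=\frac{\kappa_mp_n}{\kappa_mp_n+\kappa_np_m}\leq\kappa_mp_n.
\]
Average \eqref{eq:order} over this order, apply \eqref{eq:budget}, and let $K\to\infty$. We obtain $\sum_np_nz_n\geq1$. By continuity, this also holds for nonnegative $p$ satisfying the same constraints. Linear programming duality now gives weights $w_{nm}\geq0$ that satisfy \eqref{eq:large} and have sum at least $1$. Scaling them to sum to $1$ completes the proof.

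\section{Conclusion}\label{sec:conc}
For $D\geq4$, two linear inequalities describe the optimal HetDAPAC download at every load ratio to within $O(1/D)$, uniformly in $K$. For $D\geq3$, the same method gives the exact region in the limit of many records per attribute vector, and the leading-order region for large unequal alphabets.

With one record per attribute vector, we have not determined $C(\ell)$ exactly for $1/\sigma<\ell<\infty$, and the capacity remains open within the error term of Theorem~\ref{thm:cap}. Our bounds also rely on each server reading only its accessible records. Colluding servers and users who deviate from the protocol lie outside the model treated here.

\begin{thebibliography}{99}
\bibitem{SW} A.~Sahai and B.~Waters. Fuzzy identity-based encryption. In \emph{EUROCRYPT}, 2005.
\bibitem{Chase} M.~Chase. Multi-authority attribute based encryption. In \emph{TCC}, 2007.
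\bibitem{JMM} A.~M. Jafarpisheh, M.~Mirmohseni, and M.~A. Maddah-Ali. Distributed attribute-based private access control. In \emph{IEEE ISIT}, 2022. arXiv:2202.04696.
\bibitem{MU} S.~Meel and S.~Ulukus. HetDAPAC: Leveraging attribute heterogeneity in distributed attribute-based private access control. arXiv:2511.11549, 2025. Conference version in \emph{IEEE ISIT}, 2024, arXiv:2401.13653.
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem{SJ} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Transactions on Information Theory}, 63(7), 2017.
\bibitem{SJs} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Transactions on Information Theory}, 65(1), 2019.
\bibitem{BU} K.~Banawan and S.~Ulukus. Asymmetry hurts: Private information retrieval under asymmetric traffic constraints. \emph{IEEE Transactions on Information Theory}, 65(11), 2019.
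\bibitem{JJ} Z.~Jia and S.~A. Jafar. On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph-based replicated storage. \emph{IEEE Transactions on Information Theory}, 66(10), 2020.
\bibitem{MUgraph} S.~Meel and S.~Ulukus. The role of common randomness replication in symmetric PIR on graph-based replicated systems. arXiv:2602.16700, 2026.
\bibitem{MNU} S.~Meel, M.~Nomeir, and S.~Ulukus. Local private information retrieval for graph-based replicated systems. arXiv:2608.31150, 2026.
\bibitem{NMU} M.~Nomeir, S.~Meel, and S.~Ulukus. Private information retrieval with arbitrary privacy requirements: Introduction and capacity results. arXiv:2609.15875, 2026.
\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky. Index coding via linear programming. arXiv:1004.1379, 2010.
\bibitem{Zas} T.~Zaslavsky. Biased graphs. II. The three matroids. \emph{Journal of Combinatorial Theory, Series B}, 51(1), 1991.
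\bibitem{Pla} R.~L. Plackett. The analysis of permutations. \emph{Applied Statistics}, 24(2), 1975.
\end{thebibliography}
\end{document}
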